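# THE PRICE OF LEARNING THE RANK ALLOCATION: BLOCKWISE GLOBAL FACTORIZATION IS WORST-CASE OPTIMAL AMONG NARROW BASIS-INDEPENDENT ADAPTERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sharing factors across modules lets training decide where the adaptation budget goes. We determine the worst-case cost of making this decision by local optimization. Consider $N$ modules of equal shape $p\times q$ and any adapter $\Delta W_i=BC_iA$ whose $a\times b$ cores $C_i$ are fixed or learned in any way. Let $R\le\min(p-a,q-b)$. We prove that, in the worst case over least-squares targets and local minima, the adapter obtains at most a fraction $\sqrt{ab/N}/R$ of the loss reduction of the best LoRA allocation of total rank $R$. Global Factorized Adaptation (GFA) attains this bound exactly at every global rank up to $R$, provided that the modules are laid out as blocks of the global matrix. Conversely, if an adapter attains the bound, its updates of maximal joint ranks are block GFA updates, up to an orthogonal mixing of the modules. For square modules tiling a square matrix, this guarantee is $\sqrt N$ times that of LoRA at the same budget. The bound follows from a general law: a module costs at least the root mean square of the rank it may need. We also obtain the width threshold for strongly convex losses of condition number at least three, sharp up to rounding.

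## 1 INTRODUCTION

Low-rank adaptation (LoRA) (Hu et al., 2022) gives each module a rank before training begins. A task may need most of its rank in a few modules, and their location is usually unknown. To be ready for rank $R$ anywhere among $N$ modules, LoRA must pay for total rank $NR$.

Cross-module sharing is a natural remedy. Existing methods tie factors across layers, couple them through tensor decompositions, or factorize a single matrix that contains all updates. The last option belongs to the SuperLoRA design space (Chen et al., 2024) and was studied by Anonymous (2026) as Global Factorized Adaptation (GFA). That paper shows that a unit of global rank is about $\sqrt N$ times cheaper than rank-one LoRA, and that its layouts and LoRA represent very different updates. It notes that this incomparability does not order the methods on learning tasks, and its convergence bound has the same form for both. The design question therefore remains:

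*Among all ways of sharing factors across modules, which one lets local optimization match the best rank allocation with the fewest parameters?*

We answer this question in the worst case, for equally shaped modules and for adapters that are narrower than the modules and do not depend on a choice of feature basis. Let $D=Npq$. With $P$ parameters in its shared factors, such an adapter can reliably compete with total rank at most $P/(2\sqrt D)$. This is exactly the rank of a square global factorization with $P$ parameters. GFA attains it when the modules tile the global matrix as blocks.

The obstruction comes from optimization. Widths $(R,R+N-1)$ suffice to approximate every allocation of total rank $R$, but reliable local optimization needs widths with geometric mean $R\sqrt N$. Under the restrictions above, our contributions are:

- We prove that the allocations an adapter can reliably learn lie in an ellipsoid, whatever its cores or gates are (Theorem 4.1).
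- We show that block GFA attains the resulting bound, including the constant, and we classify the equality cases (Theorems 4.2 and 4.4).
- We show that the known overparameterization threshold for matrix factorization, multiplied by $\sqrt N$, is a lower bound for every adapter in the class (Theorem 4.5).

## 2 RELATED WORK

**Cross-module sharing.** ShareLoRA (Song et al., 2024) and Tied-LoRA (Renduchintala et al., 2024) reuse factors across layers. FacT (Jie & Deng, 2023) and LoTR (Bershatsky et al., 2024) factorize the stack of updates as a tensor. AdaLoRA (Zhang et al., 2023) allocates rank by pruning. Li et al. (2026) compare adapters through their images and symmetries. We optimize a landscape guarantee over a whole class of sharing schemes.

**Landscapes of matrix factorization.** The benign landscape of least-squares factorization goes back to Baldi & Hornik (1989), and Ha et al. (2020) describe second-order points for general losses. For condition number $\kappa$ and target rank $R$, Zhang (2022) found the threshold $(\kappa-1)^2R/4$ in the semidefinite case. McRae & Zhang (2026) established the sharp asymmetric threshold. These are the closest results to ours, and our positive statements about block GFA are applications of them. Their counterexamples concern the factorization of one matrix. Our lower bound must produce a counterexample for every system of cores.

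**Landscapes of tensor factorization.** Wang et al. (2020) construct spurious minima for overparameterized symmetric tensor decomposition. Levin et al. (2022) show that second-order points of standard tensor parameterizations need not be stationary for the underlying problem. Furman et al. (2026) prove that full-rank critical points of tree tensor networks are optimal for realizable targets. Square reshaping was used for convex tensor recovery by Mu et al. (2014). These works analyze particular formats, whereas we identify the best format for rank allocation.

## 3 METHOD

**Problem setup.** An update is a tuple $X=(X_1,\dots,X_N)$ of $p\times q$ matrices, with $\|X\|^2=\sum_i\|X_i\|_F^2$. An *allocation* is a nonzero vector $r\in\mathbb Z_{\ge0}^N$, and $|r|=\sum_ir_i$. LoRA with allocation $r$ represents
$$\mathcal S_L(r)=\{X:\operatorname{rank}X_i\le r_i\text{ for all }i\}.$$
We identify an adapter with its set $\mathcal S$ of representable updates, which we assume contains a nonzero update.

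### 3.1 BASIS-INDEPENDENT ADAPTERS

The *joint ranks* of $X$ are the ranks of $[X_1\ \cdots\ X_N]$ and $[X_1^\top\ \cdots\ X_N^\top]$. An adapter has *width $(a,b)$* if these never exceed $a$ and $b$. It is *basis-independent* if $X\in\mathcal S$ implies $(KX_iJ)_i\in\mathcal S$ for all invertible $K$ and $J$. An allocation is *admissible* for the adapter if
$$|r|\le\min(p-a,\;q-b).$$

The main examples are the *shared-factor adapters*
$$X_i=BC_iA,\qquad B\in\mathbb R^{p\times a},\quad A\in\mathbb R^{b\times q},\quad (C_1,\dots,C_N)\in\mathcal C,\tag{1}$$
where $\mathcal C$ is an arbitrary set of cores. We charge only for the factors:
$$P=pa+qb\ge2\sqrt{pq\,ab}.\tag{2}$$
This class contains LoRA with any fixed allocation, ShareLoRA, and tied factors with learned diagonal gates between them. It also contains CP, Tucker and tensor-train factorizations across layers that leave the two feature indices unsplit.

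**Block GFA.** Let $N=g_1g_2$. Arrange the modules as the blocks of a $g_1p\times g_2q$ matrix $M$, and factorize $M$ with rank $r_g$. The module in position $(x,y)$ receives $B_xA_y$, where $B_x\in\mathbb R^{p\times r_g}$ and $A_y\in\mathbb R^{r_g\times q}$. This is (1) with cores $e_xe_y^\top\otimes I_{r_g}$ and width $(g_1r_g,g_2r_g)$. Hence $\sqrt{ab/N}=r_g$, and $P=2r_g\sqrt D$ when $M$ is square.

### 3.2 THE GUARANTEE OF AN ADAPTER

For a target $Y$, the *gain* of an update is its reduction of the least-squares loss,
$$\Gamma_Y(X)=\|Y\|^2-\|Y-X\|^2.$$
Let $\Gamma_Y(r)$ be the largest gain in $\mathcal S_L(r)$. Define
$$c(\mathcal S,r)=\inf_{Y,X}\frac{\Gamma_Y(X)}{\Gamma_Y(r)},\qquad c_R(\mathcal S)=\min_{|r|=R}c(\mathcal S,r),$$
where $\Gamma_Y(r)>0$ and $X$ is a local minimum of $\|\cdot-Y\|^2$ on $\mathcal S$. Thus $c_R\ge1$ means that every local minimum is as good as LoRA with the best allocation of total rank $R$, chosen after seeing the target.

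Local minima are taken in weight space. Their preimages are local minima under every continuous parameterization of $\mathcal S$, so our negative results survive reparameterization.

## 4 THEORETICAL ANALYSIS

This section states the results and explains the main argument. Appendices A–D contain the proofs.

**The allocation law.**

**Theorem 4.1 (Allocation law).** *Let $\mathcal S$ be basis-independent of width $(a,b)$. There is a probability vector $\omega\in\mathbb R^N$ such that every admissible allocation satisfies*
$$c(\mathcal S,r)^2\le\frac{ab}{\Omega(r)},\qquad \Omega(r)=\sum_{i:\,r_i>0}\frac{r_i^2}{\omega_i}\in(0,\infty].\tag{3}$$
*Consequently, if a random admissible allocation satisfies $c(\mathcal S,r)\ge c_0>0$ almost surely, then*
$$\sqrt{ab}\ \ge\ c_0\sum_{i=1}^N\sqrt{\mathbb E\,r_i^2}.\tag{4}$$

An oracle that knows the allocation uses average width $\sum_i\mathbb E\,r_i$. A fixed LoRA that covers every possible allocation uses $\sum_i\max r_i$. By (4), sharing can at best replace the maximum by the root mean square.

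The proof constructs a small update $X$ that occupies all available width, together with a large residual $G$ in unused feature directions. To fit any part of $G$, the adapter must tilt its shared subspaces, which damages its fit of $X$. A matrix inequality says when the damage exceeds the benefit. We obtain $X$ from an auxiliary minimization whose optimality condition is this inequality, and bound its norm with the Schatten Hölder inequality. One round of operator scaling (Gurvits, 2004) then supplies the weights $\omega_i$.

**Optimality of global factorization.**

**Theorem 4.2 (Exact optimality).**

*(a) If $\mathcal S$ is basis-independent of width $(a,b)$ and $1\le R\le\min(p-a,q-b)$, then*
$$c_R(\mathcal S)\le\frac1R\sqrt{\frac{ab}{N}}.\tag{5}$$
*For a shared-factor adapter, the right side is at most $P/(2R\sqrt D)$.*

*(b) Block GFA satisfies $c_R\ge\min(1,r_g/R)$, and the same guarantee holds at every second-order stationary point of its factors. In the range of (a), it therefore attains (5) whenever $r_g\le R$. If its global matrix is square, it also attains the bound in terms of $P$.*

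*(c) Partition the modules into groups of sizes $g_1^2,\dots,g_t^2$, and fix positive integers $R_1,\dots,R_t$. Consider the allocations that give each group $j$ total rank at most $R_j$. One block GFA per group has guarantee at least one on all of them, with $a=b=\sum_jg_jR_j$. Any basis-independent adapter with this guarantee, for which these allocations are admissible, has $\sqrt{ab}\ge\sum_jg_jR_j$.*

For comparison, LoRA with $P$ parameters has a module of rank at most $P/(N(p+q))$. A target with $R$ unit singular values in that module gives $c_R\le P/(RN(p+q))$. Square block GFA with $r_g\le R$ improves on this by the factor $N(p+q)/(2\sqrt D)\ge\sqrt N$. This is the budget ratio of Anonymous (2026, Proposition G.1). Part (c) shows that grouping, as in SuperLoRA, is optimal when the budget of each group is known but its distribution within the group is not.

Square modules admit a nearly optimal design for every $N$. Use one group of size $\lfloor\sqrt N\rfloor^2$, and write the remainder, which is at most $2\sqrt N$, as a sum of at most four squares. Rank $R$ in each group gives $c_R\ge1$ with $a=b\le R(\sqrt N+3N^{1/4})$.

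The parameter bound does not require a factorized formula.

**Corollary 4.3 (Arbitrary parameterizations).** *Let $\mathcal S$ be basis-independent and the image of a locally Lipschitz map on $\mathbb R^P$. If $\eta=P/\min(p,q)^2<1$ and $1\le R\le(1-\eta)\min(p,q)$, then*
$$c_R(\mathcal S)\le\frac{P}{2(1-\eta)R\sqrt D}.$$

**Uniqueness.** A *product basis* is an orthonormal basis of $\mathbb R^{g_1\times g_2}$ consisting of rank-one matrices $\alpha_i\beta_i^\top$. The cores $\alpha_i\beta_i^\top\otimes I_{r_g}$ give block GFA followed by an orthogonal mixing of the modules.

**Theorem 4.4 (Equality forces a global factorization).** *Under the hypotheses of Theorem 4.2(a), suppose that equality holds in (5). Then $r_g=\sqrt{ab/N}$ is an integer, and $(a,b)=(g_1r_g,g_2r_g)$ for integers with $g_1g_2=N$. The adapter contains updates of joint ranks $(a,b)$, and each such update has the form*
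$$X_i=B(\alpha_i\beta_i^\top\otimes I_{r_g})A$$
*for some product basis. Conversely, the shared-factor adapter with these fixed cores attains (5) whenever $r_g\le R\le\min(p-a,q-b)$.*

**Strongly convex losses.** The same price applies when full fine-tuning has an exactly low-rank solution. Let $\mathcal F(\kappa,R)$ be the set of $C^2$ losses with $I\preceq\nabla^2f\preceq\kappa I$ whose unconstrained minimizer $X^\star$ satisfies $\sum_i\operatorname{rank}X_i^\star\le R$.

**Theorem 4.5 (Width threshold).**

*(a) Let $\kappa>1$. Under the hypotheses of Theorem 4.2(a), suppose that*
$$\sqrt{ab/N}<\tfrac14(\kappa-1)^2R.$$
*Then some quadratic $f\in\mathcal F(\kappa,R)$ has a strict local minimum on $\mathcal S$ that is orthogonal to $X^\star$. Here $X^\star$ is nonzero and supported on one module.*

*(b) Let $\kappa\ge3$ and $r_g>\frac14(\kappa-1)^2R$. For every $f\in\mathcal F(\kappa,R)$, every second-order stationary point of block GFA represents $X^\star$.*

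Part (b) is the known matrix threshold (Zhang, 2022; McRae & Zhang, 2026) applied to the block matrix. Part (a) shows that no other adapter in the class lowers it, apart from rounding.

**Representation is cheaper.** These bounds are not caused by a lack of expressive power, even when the cores are fixed.

**Proposition 4.6.** *There is a shared-factor adapter with fixed cores and width $(R,R+N-1)$ whose closure contains $\mathcal S_L(r)$ for every $|r|=R$.*

## 5 RESULTS

**Deployed shapes.** Table 1 evaluates Theorem 4.2 on the query projections of the two models used by Anonymous (2026).

Table 1: **Largest total rank $R$ with $c_R\ge1$**, at the budget of rank-four LoRA.

| | Qwen2.5-3B | Llama-3.2-3B |
|---|---|---|
| Modules $N$ and size $p=q$ | 36 and 2,048 | 28 and 3,072 |
| Budget $P$ | 589,824 | 688,128 |
| LoRA | 4 | 4 |
| Block GFA | 24 ($6\times6$ grid) | 20 ($4\times7$ grid) |
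| Any shared-factor adapter | $\le24$ | $\le21$ |

**Other layouts.** The row-major layout of Anonymous (2026) depends on the feature basis, but it cannot beat the bound either. Consider any placement of the coordinates in an $m\times k$ matrix, with padding confined to the last row, and let $R\le\min(m-1,k)$. Put ones in $R$ cells that lie in distinct columns and distinct unpadded rows. This target has total module rank at most $R$, so some allocation gains $R$. By the Eckart–Young theorem on the unpadded rows, GFA gains at most $r_g\le P/(2\sqrt D)$, where $P=r_g(m+k)$.

**Scope.** Our results concern the worst local minimum for the worst target. They do not assert that training from a standard initialization reaches that minimum, and they do not explain the benchmark gains of the row-major layout. The minima we construct can arise in sequential adaptation, since $X$ exactly solves the task with target $X$ and is a strict local minimum when the target changes to $X+G$. They also survive small weight decay (Appendix D).

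The lower bounds do not cover general basis-dependent methods, such as random projections or the output scaling vectors of Tied-LoRA. They also do not constrain algorithms that prune and regrow components by nonlocal steps.

## 6 CONCLUSION

For equally shaped modules, a narrow basis-independent adapter needs width at least $R\sqrt N$ before all of its local minima compete with every allocation of total rank $R$. Block GFA meets this requirement exactly, and its structure is forced in the equality case. Its module updates have rank at most $r_g$, so the advantage proved here comes from making that rank available in every module at once. It remains open how close (4) is to optimal for families of allocations other than the grouped ones.

## AI USE STATEMENT

This paper was written by an AI system. It reports no experiments, and its proofs have not been machine-checked.

## A CONSTRUCTING LOCAL MINIMA OF SMALL NORM

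This appendix proves Theorem 4.1. Throughout, $\mathcal S$ is basis-independent of width $(a,b)$. We write $\|\cdot\|_2$ for the operator norm and $\|\cdot\|_*$ for the nuclear norm.

**Principal cores.** Choose an update in $\mathcal S$ that maximizes the sum of its joint ranks, and call these ranks $(a_0,b_0)$. After orthogonal changes of basis, the update is $(\operatorname{diag}(C_i,0))_i$ with $C_i\in\mathbb R^{a_0\times b_0}$. We call $C$ a *principal core*. Split every $p\times q$ matrix after row $a_0$ and column $b_0$, and let $\Pi$ be the projection that keeps the two off-diagonal blocks of every module.

For symmetric $S$ and $T$, define
$$\Psi(T)=\sum_iC_iTC_i^\top,\qquad\Psi^*(S)=\sum_iC_i^\top SC_i,\qquad E(S,T)=\langle S,\Psi(T)\rangle=\langle\Psi^*(S),T\rangle.$$
Both maps preserve positive definiteness, because $C$ has full joint ranks. For $S,T\succeq0$, we have $E(S,T)=\sum_i\|S^{1/2}C_iT^{1/2}\|_F^2$.

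Given $\gamma\in\mathbb R^N_{\ge0}$, let $e(\gamma)$ be the infimum of $E(S,T)$ over all $S,T\succ0$ satisfying
$$\begin{pmatrix}\Psi(T)&-\gamma_iC_i\\-\gamma_iC_i^\top&\Psi^*(S)\end{pmatrix}\succeq0\qquad\text{for every }i.\tag{6}$$
Large multiples of the identity are feasible. For invertible $K$ and $J$, the substitution
$$C_i\mapsto KC_iJ,\qquad S\mapsto K^{-\top}SK^{-1},\qquad T\mapsto J^{-1}TJ^{-\top}\tag{7}$$
preserves $E$, condition (6), and hence $e(\gamma)$.

**Lemma A.1 (Local minimum criterion).** *Let $r$ be admissible, $\gamma\ge0$, and $\varepsilon>0$. There are $X\in\mathcal S$, $G\in\mathcal S_L(r)$, and $\theta\in(0,1)$ with*
$$\Pi X=\Pi G=0,\qquad\langle X,G\rangle=0,\qquad\|X\|^2\le e(\gamma)+\varepsilon,\qquad\|G\|^2=\sum_ir_i\gamma_i^2,$$
*such that every $X'\in\mathcal S$ near $X$ satisfies*
$$2\langle G,X'-X\rangle\le\theta\,\|\Pi(X'-X)\|^2.\tag{8}$$

*Proof.* Choose $S,T$ satisfying (6) and $t>1$ with $t^2E(S,T)\le e(\gamma)+\varepsilon$. Set
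$$X_i=\operatorname{diag}(tS^{1/2}C_iT^{1/2},0),\qquad G_i=\operatorname{diag}(0,\gamma_iU_iV_i^\top).$$
Here $U_i$ and $V_i$ have $r_i$ columns, and both $[U_1\ \cdots\ U_N]$ and $[V_1\ \cdots\ V_N]$ have orthonormal columns. Admissibility makes this choice possible, and basis independence gives $X\in\mathcal S$. Only (8) remains.

Let $Z_i$ be the upper-left block of $X_i'$, and put $\Lambda_1=\sum_iZ_iZ_i^\top$ and $\Lambda_2=\sum_iZ_i^\top Z_i$. At $X'=X$, these equal $t^2S^{1/2}\Psi(T)S^{1/2}$ and $t^2T^{1/2}\Psi^*(S)T^{1/2}$. Condition (6) then gives $\gamma_i\|\Lambda_1^{-1/2}Z_i\Lambda_2^{-1/2}\|_2\le1/t$. Fix $\theta\in(1/t,1)$. By continuity, every nearby $X'$ has $\Lambda_1,\Lambda_2\succ0$ and
$$\gamma_i\|\Lambda_1^{-1/2}Z_i\Lambda_2^{-1/2}\|_2\le\theta.$$

The joint ranks of such an $X'\in\mathcal S$ are at least $(a_0,b_0)$, so they equal $(a_0,b_0)$ by maximality. Thus the first $a_0$ rows of $[X_1'\ \cdots\ X_N']$ span its row space, and the same holds for the transposes with $b_0$. There are therefore matrices $K$ and $J$, independent of $i$, with
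$$X_i'=\begin{pmatrix}Z_i&Z_iJ\\KZ_i&KZ_iJ\end{pmatrix}.$$
It follows that
$$\begin{aligned}2\langle G,X'-X\rangle&=2\sum_i\gamma_i\operatorname{tr}(U_i^\top KZ_iJV_i)\\&\le\theta\sum_i\Big(\|U_i^\top K\Lambda_1^{1/2}\|_F^2+\|\Lambda_2^{1/2}JV_i\|_F^2\Big)\\&\le\theta\Big(\|K\Lambda_1^{1/2}\|_F^2+\|\Lambda_2^{1/2}J\|_F^2\Big).\end{aligned}$$
The last parenthesis equals $\sum_i(\|KZ_i\|_F^2+\|Z_iJ\|_F^2)=\|\Pi(X'-X)\|^2$. □

For the target $Y=X+G$, inequality (8) gives
$$\|X'-Y\|^2-\|X-Y\|^2\ge(1-\theta)\|X'-X\|^2,\tag{9}$$
so $X$ is a strict local minimum. Its gain is $\|X\|^2$, while $\Gamma_Y(r)\ge\Gamma_Y(G)=\|G\|^2$. Whenever $\sum_ir_i\gamma_i^2>0$, we obtain
$$c(\mathcal S,r)\le\frac{e(\gamma)}{\sum_ir_i\gamma_i^2}.\tag{10}$$

**Lemma A.2 (Norm bound).** *For all $S_0,T_0\succ0$,*
$$e(\gamma)^2\le E(S_0,T_0)\sum_i\gamma_i^4\,\big\|\Psi(T_0)^{-1/2}C_i\Psi^*(S_0)^{-1/2}\big\|_F^2.\tag{11}$$
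*Moreover, $e(\delta_i)\le\operatorname{rank}C_i$, where $\delta_i$ is the $i$-th coordinate vector.*

*Proof.* By (7), we may assume $\Psi(T_0)=I$ and $\Psi^*(S_0)=I$. Write $E_0=E(S_0,T_0)$ and $\xi=\sum_i\gamma_i^4\|C_i\|_F^2$, and fix $s>0$. Introduce the variables
$$\begin{pmatrix}S_i&O_i\\O_i^\top&T_i\end{pmatrix}\succeq0,\qquad i=1,\dots,N,$$
and put $S=sS_0+\sum_iS_i$ and $T=sT_0+\sum_iT_i$. Define
$$u=s\sum_i(\operatorname{tr}S_i+\operatorname{tr}T_i),\qquad v=E\Big(\sum_iS_i,\sum_iT_i\Big),\qquad\tau=\sum_i\gamma_i\langle C_i,O_i\rangle.$$
Then $E(S,T)=s^2E_0+u+v$. We will minimize $E(S,T)-2\tau$.

*A bound on $\tau$.* Let $M_i=S_i^{1/2}C_iT_i^{1/2}$. Expanding $v$ gives
$$v=\sum_{i,j,l}\|S_i^{1/2}C_jT_l^{1/2}\|_F^2\ge\sum_i\|M_i\|_F^2.\tag{12}$$
Positivity of the block matrix means that $O_i=S_i^{1/2}N_iT_i^{1/2}$ for a contraction $N_i$. Hence $|\langle C_i,O_i\rangle|\le\|M_i\|_*$. Apply the Schatten Hölder inequality with exponents $(4,2,4)$ to
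$$M_i=S_i^{1/4}\,(S_i^{1/4}C_iT_i^{1/4})\,T_i^{1/4}.$$
The middle factor has squared Frobenius norm $\langle C_i,M_i\rangle$, so
$$\|M_i\|_*^2\le\sqrt{\operatorname{tr}S_i\operatorname{tr}T_i}\;\langle C_i,M_i\rangle\le\frac{\operatorname{tr}S_i+\operatorname{tr}T_i}{2}\,\|C_i\|_F\|M_i\|_F.\tag{13}$$
Take square roots, multiply by $\gamma_i$, and sum using Hölder's inequality with exponents $(2,4,4)$. Together with (12), this gives
$$\tau^4\le\frac{\xi\,u^2v}{4s^2}.\tag{14}$$

*The minimizer.* By (14), $|\tau|=O((u+v)^{3/4})$. Since $u$ controls the total trace of the variables, $E(S,T)-2\tau$ is coercive and has a minimizer. Its gradient with respect to the $i$-th variable is the matrix in (6). Every positive semidefinite direction is feasible, so (6) holds at the minimizer. Therefore
$$e(\gamma)\le s^2E_0+u+v.\tag{15}$$
Multiplying all variables by $t>0$ changes the objective to $s^2E_0+tu+t^2v-2t\tau$. Differentiating at $t=1$ gives
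$$u+2v=2\tau.$$

*Its norm.* If $\tau=0$, then $u=v=0$. Otherwise $u,v>0$ by (14), and
$$\frac{4\xi u^2v}{s^2}\ge16\tau^4=(u+2v)^4=\big(u^2+4v(u+v)\big)^2\ge16u^2v(u+v).\tag{16}$$
In both cases $u+v\le\xi/(4s^2)$. Substituting into (15) and taking the infimum over $s$ gives $e(\gamma)\le\sqrt{E_0\xi}$, which is (11).

Finally, let $\gamma=\delta_i$ and $n=\operatorname{rank}C_i$. Then $\tau\le\|M_i\|_*\le\sqrt{nv}$, so $u+v=2\tau-v\le n$. Letting $s\to0$ in (15) proves the last claim. □

**Proof of Theorem 4.1.** Choose any $T_0\succ0$ and set $S_0=\Psi(T_0)^{-1}$. Apply (7) with $K=\Psi(T_0)^{-1/2}$ and $J=\Psi^*(S_0)^{-1/2}$. In the new coordinates,
$$S_0=I,\qquad\Psi(T_0)=I,\qquad\Psi^*(I)=I.\tag{17}$$
Hence $E(S_0,T_0)=a_0$ and $\sum_i\|C_i\|_F^2=b_0$. Put $\omega_i=\|C_i\|_F^2/b_0$. Lemma A.2 gives
$$e(\gamma)^2\le a_0b_0\sum_i\omega_i\gamma_i^4\le ab\sum_i\omega_i\gamma_i^4.\tag{18}$$

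If $\omega_i=0<r_i$ for some $i$, take $\gamma=\delta_i$, so that $e(\gamma)=0$. Otherwise take $\gamma_i^2=r_i/\omega_i$ on the support of $r$, and zero elsewhere. Then
$$\sum_i\omega_i\gamma_i^4=\sum_ir_i\gamma_i^2=\Omega(r).$$
In both cases, (10) and (18) give (3).

For (4), take expectations in $c_0^2\,\Omega(r)\le ab$. Since $\sum_i\omega_i=1$, the Cauchy–Schwarz inequality gives $\mathbb E\,\Omega(r)\ge\big(\sum_i\sqrt{\mathbb E\,r_i^2}\big)^2$. □

## B OPTIMALITY AND CONVEX LOSSES

The following fact is known (Ha et al., 2020). We include its short proof.

**Lemma B.1.** *Let $f$ be $C^2$ with $\nabla^2f\preceq\kappa I$. Let $(B,A)$ be a second-order stationary point of $f(BA)$ with inner dimension $r_g$. Put $M=BA$ and $G=-\nabla f(M)$. Then $B^\top G=0$, $GA^\top=0$, and $\|G\|_2\le\kappa\,\sigma_{r_g}(M)$.*

*Proof.* The equalities are the first-order conditions. Suppose $G\ne0$, and let $(u,v)$ be its top singular pair, so that $B^\top u=0$. The second-order condition in the direction $(ux^\top,yv^\top)$ gives
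$$2\|G\|_2\,x^\top y\le\kappa\big(\|A^\top x\|^2+\|By\|^2\big).$$
If $A^\top x=0$ for some $x\ne0$, then $y=\varepsilon x$ violates this for small $\varepsilon>0$. The same argument applies to $B$. Hence $M$ has rank $r_g$.

Let $(u',v')$ be a singular pair of $M$ for $\sigma=\sigma_{r_g}(M)$. Choose $x,y$ with $A^\top x=v'$ and $By=u'$. Then $Av'=\sigma y$, so $x^\top y=1/\sigma$. The inequality becomes $\|G\|_2\le\kappa\sigma$. □

**Proof of Theorem 4.2.** (a) Choose $i$ with $\omega_i\le1/N$, and apply (3) to $r=R\delta_i$. The bound in terms of $P$ follows from (2).

(b) Regard $Y$ as a block matrix, and apply Lemma B.1 to $\frac12\|M-Y\|_F^2$. Then $Y=M+G$, the two terms have orthogonal row and column spaces, and $\|G\|_2\le\sigma_{r_g}(M)$. Thus $M$ is a truncated singular value decomposition of $Y$, with gain $\sum_{j\le r_g}\sigma_j(Y)^2$.

Every element of $\mathcal S_L(r)$ has rank at most $|r|=R$ as a block matrix. Hence $\Gamma_Y(r)\le\sum_{j\le R}\sigma_j(Y)^2$. The ratio of the two sums is at least $\min(1,r_g/R)$.

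(c) The loss separates across groups, so (b) gives the guarantee. For the lower bound, give all $R_j$ units of each group to a uniformly random member. A module in group $j$ then has $\sqrt{\mathbb E\,r_i^2}=R_j/g_j$. Apply (4). □

**Proof of Theorem 4.5.** (a) Choose $i$ with $\omega_i\le1/N$. Lemma A.1 and (18), with $r=R\delta_i$ and $\gamma=\delta_i$, give $X$ and $G$ such that
$$\|X\|^2\le\tfrac14(\kappa-1)^2\|G\|^2.$$
Set
$$t=\frac{\kappa+1}2,\qquad z=tG-X,\qquad y=\kappa(z-G),\qquad H=\kappa I-\frac{yy^\top}{\langle y,z\rangle}.$$
Since $X\perp G$, we have $\langle y,z\rangle=\kappa\big(t(t-1)\|G\|^2+\|X\|^2\big)>0$ and
$$(\kappa-1)\langle y,z\rangle-\|y\|^2=\kappa\Big(\tfrac14(\kappa-1)^2\|G\|^2-\|X\|^2\Big)\ge0.$$
Therefore $I\preceq H\preceq\kappa I$. Also $Hz=\kappa G$.

Let $f(X')=\frac12\langle X'-tG,H(X'-tG)\rangle$. Its minimizer $X^\star=tG$ has rank $R$, lies in module $i$, and is orthogonal to $X$. Since $\Pi y=0$, the operator $H$ commutes with $\Pi$ and equals $\kappa I$ on its range. For $X+\Delta\in\mathcal S$ near $X$, inequality (8) gives
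$$\begin{aligned}f(X+\Delta)-f(X)&=-\kappa\langle G,\Delta\rangle+\tfrac12\langle\Delta,H\Delta\rangle\\&\ge\tfrac{\kappa(1-\theta)}2\|\Pi\Delta\|^2+\tfrac12\|\Delta-\Pi\Delta\|^2.\end{aligned}$$
Thus $X$ is a strict local minimum.

(b) Use the notation of Lemma B.1, and suppose $G\ne0$. Then $\sigma=\sigma_{r_g}(M)>0$. The block matrix $M^\star$ of $X^\star$ has rank at most $R<r_g$. Averaging the Hessian along a segment gives $G=\bar H(M^\star-M)$ with $I\preceq\bar H\preceq\kappa I$. With $\mu_\pm=(1\pm1/\kappa)/2$, it follows that
$$\|M^\star-(M+\mu_+G)\|_F\le\mu_-\|G\|_F.$$

The nonzero singular values of $M+\mu_+G$ are those of $M$ together with those of $\mu_+G$. Suppose that $j$ of the largest $R$ come from $\mu_+G$. The Eckart–Young theorem and Lemma B.1 give
$$(r_g-R+j)\sigma^2+\mu_+^2\sum_{l>j}\sigma_l(G)^2\le\mu_-^2\|G\|_F^2\le j\,\frac{(\kappa-1)^2}{4}\,\sigma^2+\mu_+^2\sum_{l>j}\sigma_l(G)^2.$$
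Since $j\le R$ and $\kappa\ge3$, this forces $r_g\le(\kappa-1)^2R/4$, a contradiction. Hence $G=0$ and $M=M^\star$. □

## C THE EQUALITY CASE

This appendix proves Theorem 4.4. We use the structure theorem for real matrix algebras (see Maehara & Murota, 2010). A unital real matrix algebra that is closed under transposition is orthogonally equivalent to
$$\bigoplus_\lambda M_{n_\lambda}(\mathbb F_\lambda)\otimes I_{m_\lambda},$$
where each $\mathbb F_\lambda$ is $\mathbb R$, $\mathbb C$, or the quaternions, in its standard real representation.

**Proof of Theorem 4.4.** Put $\rho=\sqrt{ab/N}$. Take any principal core, normalized as in (17). Equality in (5), together with (10) and (18), gives
$$\rho^2\le e(\delta_i)^2\le a_0\|C_i\|_F^2\qquad\text{for every }i.$$
Summing gives $ab\le a_0b_0$. Thus $(a_0,b_0)=(a,b)$, every update of joint ranks $(a,b)$ defines a principal core, and
$$e(\delta_i)^2=a\|C_i\|_F^2=\rho^2.\tag{19}$$

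*Step 1: The cores do not interfere.* Run the proof of Lemma A.2 with $\gamma=\delta_i$ and $s^4=\xi/(4a)$. By (19), the minimizer has $u+v=\xi/(4s^2)>0$. Equality therefore holds throughout (16), and hence in (14). For this $\gamma$, inequality (14) is the chain
$$\tau^4\le\Big(\frac{u}{2s}\Big)^2\langle C_i,M_i\rangle^2\le\Big(\frac{u}{2s}\Big)^2\|C_i\|_F^2\|M_i\|_F^2\le\Big(\frac{u}{2s}\Big)^2\xi v.$$
So $M_i$ is a nonzero multiple of $C_i$, and $v=\|M_i\|_F^2$.

The first fact places the column and row spaces of $C_i$ inside the ranges of $S_i$ and $T_i$. By (12), the second gives $S_i^{1/2}C_jT_i^{1/2}=0$ for $j\ne i$. Hence
$$C_i^\top C_jC_i^\top=0\qquad(j\ne i).\tag{20}$$
That is, $C_j$ vanishes when compressed to the column and row spaces of $C_i$. In particular, the cores are pairwise orthogonal.

*Step 2: An intertwining relation.* Sum (11) over $\gamma=\delta_1,\dots,\delta_N$. By (19), all $S,T\succ0$ satisfy
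$$ab\le\langle S,U\rangle\,\langle V,\Psi^*(S)^{-1}\rangle,\qquad U=\Psi(T),\quad V=\Psi^*(U^{-1}).$$
Equality holds at $S=U^{-1}$, so the gradient in $S$ vanishes there. This gradient is $bU-a\Psi(V^{-1})$. With $h=b/a$, we obtain
$$\Psi\Big(\Psi^*\big(\Psi(T)^{-1}\big)^{-1}\Big)=h\,\Psi(T)\qquad\text{for all }T\succ0.$$
Evaluating at $T_0$ gives $\Psi(I)=hI$. Differentiating at $T_0$ gives $\Psi\Psi^*\Psi=h\Psi$ on symmetric matrices.

For any symmetric $F$, set $S_F=\Psi(F)$ and $T_F=\Psi^*(S_F)$. Then $\Psi(T_F)=hS_F$, so
$$\langle S_F,\Psi(T_F)\rangle=h\|S_F\|_F^2=\|T_F\|_F^2.$$
As in the standard argument for fixed points of unital channels (Kribs, 2003),
$$\sum_j\|S_FC_j-C_jT_F\|_F^2=h\|S_F\|_F^2+\|T_F\|_F^2-2\langle S_F,\Psi(T_F)\rangle=0.$$

Let $\mathcal A$ be the algebra on $\mathbb R^a\oplus\mathbb R^b$ generated by the two coordinate projections, the matrices $\tilde C_j=\left(\begin{smallmatrix}0&C_j\\0&0\end{smallmatrix}\right)$, and their transposes. We have shown that $\operatorname{diag}(S_F,T_F)$ commutes with $\mathcal A$.

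*Step 3: Each core has rank one in $\mathcal A$.* Let $\mathcal V_i$ be the row space of $C_i$, and put $D_i=C_i^\top C_i$. For symmetric $F$ supported on $\mathcal V_i$, Step 2 and (20) give
$$T_FD_i=D_iT_F=C_i^\top\Psi(F)C_i=D_iFD_i.$$
Thus $T_F$ preserves $\mathcal V_i$ and equals $FD_i$ there. Since $T_F$ is symmetric for every such $F$, the matrix $D_i$ is scalar on $\mathcal V_i$. The restrictions of the $T_F$ to $\mathcal V_i$ therefore include all symmetric operators.

Let $Q_i$ be the orthogonal projection onto $0\oplus\mathcal V_i$. It is a multiple of $\tilde C_i^\top\tilde C_i$, so it belongs to $\mathcal A$. Every element of $Q_i\mathcal AQ_i$ commutes with all symmetric operators on $\mathcal V_i$, so $Q_i\mathcal AQ_i=\mathbb RQ_i$. By the structure theorem, $Q_i$ lies in a single summand, that summand is real, and $Q_i$ has rank one in its matrix factor. The same holds for $\tilde C_i=\tilde C_iQ_i$.

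*Step 4: There is one summand.* The matrices $\tilde C_i$ and their transposes have no common kernel, so every summand contains some $\tilde C_i$. In summand $\lambda$, diagonalize the coordinate projections, which splits $n_\lambda=g_\lambda+g'_\lambda$ with $g_\lambda,g_\lambda'\ge1$. The cores in this summand have the form $\alpha_i\beta_i^\top\otimes I_{m_\lambda}$, with $\alpha_i\beta_i^\top\in\mathbb R^{g_\lambda\times g'_\lambda}$.

Orthogonality gives $N\le\sum_\lambda g_\lambda g'_\lambda$. Lemma A.2 gives $m_\lambda=\operatorname{rank}C_i\ge e(\delta_i)=\rho$. Therefore
$$N\rho^2=ab=\Big(\sum_\lambda m_\lambda g_\lambda\Big)\Big(\sum_\lambda m_\lambda g'_\lambda\Big)\ge\rho^2\sum_\lambda g_\lambda g'_\lambda\ge N\rho^2.$$
Equality forces a single summand, with $m_\lambda=\rho$ and $g_\lambda g'_\lambda=N$. The matrices $\alpha_i\beta_i^\top$ have equal norms by (19), so they form a product basis after a common rescaling. Absorbing this scalar and the changes of basis into $B$ and $A$ gives the stated form.

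*Converse.* For a product basis, the map $X\mapsto\sum_i\alpha_i\beta_i^\top\otimes X_i$ is an isometry onto $\mathbb R^{g_1p\times g_2q}$. It maps the adapter onto the matrices of rank at most $r_g$, and maps $\mathcal S_L(r)$ into those of rank at most $|r|$. The proof of Theorem 4.2(b) applies unchanged. □

## D REMAINING PROOFS

**Proof of Corollary 4.3.** The set $\mathcal S$ has Hausdorff dimension at most $P$. Consider any update of joint ranks $(a',b')$. Its orbit under left multiplication is open in a linear space of dimension $pa'$, so $a'\le P/p\le\eta p$. Similarly $b'\le\eta q$. Hence allocations of total rank $R$ are admissible.

Now let $C$ be a principal core. By basis independence, $\mathcal S$ contains the updates
$$\begin{pmatrix}C_i&C_iJ\\KC_i&KC_iJ\end{pmatrix}$$
for all $K$ and $J$. Their image under $\Pi$ is a linear space of dimension $a_0(p-a_0)+b_0(q-b_0)$. Therefore
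$$P\ge(1-\eta)(pa_0+qb_0)\ge2(1-\eta)\sqrt{pq\,a_0b_0}.$$
By (10) and the first inequality of (18), $c_R\le\sqrt{a_0b_0/N}/R$. Combining the two bounds proves the claim. □

**Proof of Proposition 4.6.** The construction uses classical Lagrange interpolation. Fix distinct reals $t_1,\dots,t_N$, with Lagrange polynomials $\ell_1,\dots,\ell_N$. Let $C_i$ be the matrix of the bilinear form
$$(f,\mu)\mapsto\mu(\ell_if).$$
Here $f$ is a polynomial of degree less than $R$, and $\mu$ is a linear functional on polynomials of degree less than $R+N-1$.

Take distinct reals $x_1,\dots,x_R$, with Lagrange polynomials $f_1,\dots,f_R$. On these polynomials and the evaluation functionals at $x_1,\dots,x_R$, the form $C_i$ restricts to $\operatorname{diag}(\ell_i(x_1),\dots,\ell_i(x_R))$. The adapter therefore contains
$$X_i=\sum_{j=1}^R\ell_i(x_j)\,u_jv_j^\top$$
for all vectors $u_j$ and $v_j$. Letting $r_i$ of the points tend to $t_i$, for each $i$, yields every element of $\mathcal S_L(r)$ as a limit. □

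**Small weight decay.** Let $\Phi:\mathbb R^n\to\mathcal S$ be continuous and onto. Let $X=\Phi(\Theta_0)$ and $Y$ satisfy (9) on a closed ball around $X$. For $\lambda>0$, minimize
$$\|\Phi(\Theta)-Y\|^2+\lambda\|\Theta\|^2$$
over the preimage of this ball. A minimizer exists by coercivity, and (9) gives $(1-\theta)\|\Phi(\Theta)-X\|^2\le\lambda\|\Theta_0\|^2$. For small $\lambda$, its image lies in the interior of the ball. It is therefore a local minimum of the regularized objective, and its update tends to $X$ as $\lambda\to0$.
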